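# Strategic Representation Is All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who cannot read the full description of an item must decide from a few attributes, picked by a system that wants her to say yes. How much does she gain by reading more of them? Nair et al. (2022), who introduced this model, conjectured that the gain tends to come early, with diminishing returns. We show that it can come entirely at the end, and we determine where. Items have independent attributes, $n$ on average, and the user wants an item that meets each of $m$ needs. For $n\le m\le\exp(n^{0.49})$, the critical number of withheld attributes is $\Theta(n\log n/\log m)$. Below it, every such user can choose almost perfectly. Above it, some user does essentially no better than a coin flip, even with unlimited data and computation. The result also bears on the approximation of monotone functions by DNFs. Some monotone function of $q$ variables needs monotone DNFs of size $2^{q-\tilde O(\sqrt q)}$ even for agreement $0.51$, which is optimal up to the logarithmic factor. With negations allowed, we obtain size $2^{0.99q}$ at small constant error, improving on the known $2^{\Omega(q/\log q)}$.

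## 1 Introduction

Online platforms decide which facts about a product their customers see, and they profit when those customers buy. *Strategic representation* (Nair et al., 2022) models this situation. A user commits to a rule for accepting items. The system then displays a truthful subset of each item's attributes, chosen to satisfy the rule whenever possible. The central question is how the user's effort trades off against her exposure to manipulation.

Nair et al. show how to learn a perfect rule when one exists, that is, when $k$ attributes always suffice to prove that an item is worthwhile. For other users, what matters is the *approximation error*: the error of the best rule that relies on $k$ attributes. They exhibit a valuation for which most of this error disappears at small $k$, and conjecture informally that such diminishing returns are widespread. If so, modest attention would buy most of the available protection.

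For a concrete case, consider a user choosing a health plan. A plan's attributes are the treatments it covers. She has a list of medical needs, each of which can be met by any one of several treatments, and she wants a plan that meets them all. The seller displays $k$ covered treatments. If she demands conclusive proof, she may have to read nearly the whole plan. But she will tolerate mistakes in both directions, and may commit to any rule, however elaborate. Does seeing 99% of the plan let her be right 51% of the time? We show that in general it does not.

**Checklist valuations.** We call valuations of this kind *checklists*. A checklist is a coverage function minus a price, so the user's own tastes have diminishing returns. Every monotone notion of worthwhileness is a checklist, and the number of needs $m$ measures its complexity. We draw attributes independently, with $n$ present on average. In this setting there are no harmful attributes to conceal and no correlations to exploit.

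**Overview of our results.** We begin with the positive side (Sec. 3). If the system may withhold at most a small multiple of
$$d^*=\frac{n\ln n}{\ln m}$$
attributes, then every checklist user has a rule with error $o(1)$.

Our main result is the converse (Sec. 4). If the system may withhold a large multiple of $d^*$, then for some checklist *every* rule has error $1/2-o(1)$ (Thm. 4.1, Cor. 4.2). The bounds match up to a constant factor for $m\le\exp(n^{1/2-\gamma})$, for any fixed $\gamma>0$. Polynomially many needs already make 99% of the attributes useless. Over all monotone valuations, even $n-\tilde O(\sqrt n)$ attributes can be useless, although $n+\tilde O(\sqrt n)$ typically reveal the entire item.

We then turn to the balance of power (Sec. 5). A single attribute from a benevolent system would let the same user choose perfectly. Whether the strategic system benefits from a short display depends on the base rate of worthwhile items.

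### 1.1 Relation to DNF Approximation

A checklist is a monotone CNF, and the set of items a user ends up accepting is a monotone DNF of width $k$. Our question is therefore one of approximating monotone functions by DNFs, with two-sided error.

Under the uniform distribution on $q$ variables, Blais, Håstad, Servedio and Tan (2014) showed that every monotone $f$ is $\varepsilon$-approximated by a DNF $g\le f$ of size $2^{q-\Omega_\varepsilon(\sqrt q)}$. Deleting its negated literals makes $g$ monotone without increasing its error. The strongest earlier lower bound we know of at constant two-sided error is $2^{\Omega(q/\log q)}$, at error $0.01$ (O'Donnell and Wimmer, 2007). This left open whether size $2^{o(q)}$ always suffices.

For monotone DNFs we close the gap. The worst-case size is $2^{q-\tilde\Theta(\sqrt q)}$ for every constant error in $(0,1/2)$ (Cor. 4.9). For DNFs with negations we prove the lower bound $2^{(1-\zeta)q}$ for every $\zeta>0$, at a constant error depending on $\zeta$ (Thm. 4.10).

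### 1.2 Related Work

**Persuasion with evidence.** Strategic representation reverses the roles in strategic classification (Hardt et al., 2016). Receivers who commit to acceptance rules were studied by Glazer and Rubinstein (2004, 2006), and the complexity of optimizing such rules by Hoefer et al. (2021). Zhang et al. (2019) consider strategically selected samples. Our lower bound is information-theoretic and does not rest on the difficulty of learning or optimization.

**Depth-two approximation.** Miltersen et al. (2005) study exact conversion of CNFs to DNFs, and Hirahara (2017) studies one-sided approximation. Blais and Tan (2015) show that two-sided error can help greatly: with negations, *every* function has an $\varepsilon$-approximating DNF of width $(1-\Omega_\varepsilon(1))q$. Monotone functions of bounded influence are close to monotone DNFs of bounded width (Liu and Meng, 2026; see also Filmus and Minzer, 2026).

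**Techniques.** Our hard checklist is the dual of Talagrand's (1996) random DNF. The upper bound adapts the count of "useful" rules of Lovett, Wu and Zhang (2020). The lower bound combines Rademacher averages with a form of Csiszár's (1975) Pythagorean inequality. Choosing slowly moving points from nested convex sets is also the theme of convex body chasing (Bansal et al., 2018).

## 2 A Formalization of the Value of Attention

### 2.1 Setting

An *item* is a subset $x$ of a ground set $E$ of $q$ attributes. Under the item distribution $\mu$, each attribute is present independently with probability $p\le1/2$. The expected item size is $n=pq$. The user has a valuation $v$, and $Y(x)=\mathbf 1\{v(x)>0\}$ indicates that $x$ is *worthwhile*. We write $\mu(g)$ for the mean of a function $g$, and take covariances under $\mu$.

The user commits to a *choice function* $h$, mapping sets of at most $k$ attributes to $\{0,1\}$. The system best-responds, so the decision on $x$ is given by the *induced function*
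$$f_h(x)=\max\{h(z): z\subseteq x,\ |z|\le k\}.$$
The system's payoff is $\mu(f_h)$. The user's approximation error is
$$\varepsilon_k(Y)=\min_h\ \mu(f_h\ne Y).$$

In the notation of Nair et al., $k_1=0$ and $k_2=k$. A positive $k_1$ amounts to forcing $h=0$ on small sets, so our lower bounds persist. They also cover randomized rules. If $h(z)\in[0,1]$ is an acceptance probability, then $\max_z h(z)$ is the average over $u\in[0,1]$ of the functions induced by $\mathbf 1\{h>u\}$.

Throughout, $n$ is sufficiently large. Constants in $O(\cdot)$ are absolute unless indicated otherwise, and we do not optimize them.

### 2.2 Checklist Users

**Definition 2.1.** A *checklist* is a list of sets $C_1,\dots,C_m\subseteq E$, called *needs*. An item *meets* a need if it intersects it. The valuation is $v(x)=\frac12-V(x)$, where $V(x)$ is the number of unmet needs.

Thus $Y(x)=1$ exactly when $x$ meets every need. Our lower bound uses only two features of an induced function: it is monotone, and most accepted items have attributes to spare.

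**Definition 2.2.** For a monotone $g:2^E\to\{0,1\}$ and an integer $d$, let
$$\mathcal F(x)=\{F\subseteq x:\ |F|=d,\ g(x\setminus F)=1\},\qquad g_d(x)=\mathbf 1\{\mathcal F(x)\neq\emptyset\}.$$

So $g_d\le g$, and $g_d(x)=1$ means that the system can get $x$ accepted while withholding $d$ attributes.

## 3 Warm-up: Users Who See Almost Everything

Consider a user who discards the needs that are almost never unmet, and accepts a representation if it visibly meets all the others. This simple rule works even when the system withholds a fair number of attributes.

**Theorem 3.1.** *Let $n\le m\le e^{\sqrt n}$ and $k\ge n-\frac{n\ln n}{32\ln m}$. Every checklist with at most $m$ needs has $\varepsilon_k(Y)=O(n^{-1/4})$.*

The proof is in Appx. A. The system withholds attributes at random, and then restores a few to repair the needs it has broken.

## 4 Users Who See a Little Less

We now state the main result.

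**Theorem 4.1.** *Let $n\le m\le\exp(\sqrt n/\ln^8n)$, put*
$$r=\frac{\sqrt n}{\ln m},\qquad d=\left\lceil 10^6\,\frac{n\ln^2n}{\ln m\,\ln r}\right\rceil,$$
*and suppose $d\le n$. For every $\alpha\in[\frac14,\frac34]$ there is a checklist with at most $m$ needs such that $\mu(Y)=\alpha\pm O(r^{-1/8})$ and, for every monotone $g:2^E\to\{0,1\}$,*
$$0\le \operatorname{Cov}(Y,g)\le\operatorname{Cov}(v,g)\le 2\mu(g\ne g_d)+O(r^{-1/8}).\tag{1}$$
*In particular, if $k\le n-2d$, then every choice function satisfies*
$$\mu(f_h\ne Y)=\alpha+(1-2\alpha)\,\mu(f_h)\pm O(r^{-1/8}).\tag{2}$$

Up to the vanishing term, Eq. (2) is the error of a user who ignores the display and accepts at random with probability $\mu(f_h)$. Taking $\alpha=1/2$ locates the threshold.

**Corollary 4.2.**

1. *Fix $\gamma>0$, let $n\le m\le\exp(n^{1/2-\gamma})$, and put $d^*=n\ln n/\ln m$. If $k\ge n-d^*/32$, every checklist with at most $m$ needs has $\varepsilon_k=O(n^{-1/4})$. If $0\le k\le n-3\cdot10^6d^*/\gamma$, some such checklist has $\varepsilon_k\ge\frac12-O(n^{-\gamma/8})$.*
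2. *For every fixed $\zeta\in(0,1)$, some checklist with $n^{O(1/\zeta)}$ needs has $\varepsilon_k\ge\frac12-O(n^{-1/32})$ for all $k\le(1-\zeta)n$.*
3. *Every monotone $Y$ has $\varepsilon_k=o(1)$ for $k\ge n+\sqrt n\ln n$. For an absolute constant $c$, some monotone $Y$ has $\varepsilon_k\ge\frac12-O(1/\ln n)$ for all $k\le n-c\sqrt n\ln^{10}n$.*

It is not hard to show that a rule with attributes to spare accepts *some* worthless items. The difficulty is that the user might steer all her mistakes onto one small set of items. The approximators of Blais and Tan (2015) work in this way, so the proof must use monotonicity to exclude it. The rest of this section lays out the argument. All proofs are in Appx. B.

### 4.1 Random Checklists

Put $L=\ln n$, $\delta=d/n$, and
$$W=\Big\lfloor\frac{\ln m}{2p}\Big\rfloor,\quad w=pW,\quad M=\Big\lceil\frac{\ln(1/\alpha)}{(1-p)^{W}}\Big\rceil,\quad \lambda=M(1-p)^W.$$
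The checklist $\mathcal C$ consists of $M$ independent uniform $W$-subsets of $E$. We write $\mathbb E_{\mathcal C}$ for expectation over this draw. On average an item misses $\lambda$ needs, and it meets
$$N_j=M\binom Wj p^j(1-p)^{W-j}$$
needs in exactly $j$ attributes.

We study a worthless item by repairing an unmet need, one attribute at a time. Given a $W$-set $C$, draw $y\sim\mu$ conditioned on $y\cap C=\emptyset$. Independently order $C$ uniformly at random as $e_1,\dots,e_W$, and let
$$x_j=y\cup\{e_1,\dots,e_j\}.$$
We compare two versions of this experiment:

- In the **real** experiment ($\mathbb E_{\rm re}$), $C$ is a uniformly chosen need from $\mathcal C$.
- In the **ideal** experiment ($\mathbb E_{\rm id}$), $C$ is a fresh uniform $W$-subset of $E$.

We follow the path between the levels $b=\lceil5L\rceil$ and $t=\lfloor w/4\rfloor$. In the ideal experiment, these levels are nearly indistinguishable.

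**Lemma 4.3.** *In the ideal experiment, given $x_j$, the tuple $(e_1,\dots,e_j)$ is a uniform tuple of distinct elements of $x_j$. For $0\le i\le j\le t$, the laws of $x_i$ and $x_j$ are within total variation distance $O((j-i)/\sqrt n)$. Each is within $O(1/r)$ of $\mu$.*

The core of Thm. 4.1 is the following statement. It says that a rule accepts items with an unmet need about as often as it accepts random items with $d$ attributes to spare.

**Proposition 4.4.** *With the maximum taken over all monotone $g$,*
$$\mathbb E_{\mathcal C}\max_g\big(\mu(g_d)-\Pr\nolimits_{\rm re}[g(y)=1]\big)=O(r^{-1/8}).$$

### 4.2 Reduction to the Ideal Experiment

The user chooses $g$ knowing $\mathcal C$, and there are far too many rules for a union bound. We argue instead at each item separately. Seen from an item $x$, the needs that meet it in $j$ attributes supply a random sample of its $j$-subsets. This sample is representative for all sufficiently simple tests.

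**Lemma 4.5.** *Fix $1\le j\le t$ and a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$. For each item $x$, let $\mathcal U_x$ be a set of at most $e^{\Lambda}$ functions on $j$-tuples of distinct elements of $x$, not depending on $\mathcal C$. Suppose that $0\in\mathcal U_x$, and that each member takes values in $[0,K]$ and has mean at most $2$. A* test *is a function*
$$\psi(x,\mathbf e)=\varphi\big(a_x(\mathbf e)-a'_x(\mathbf e)\big),\qquad a_x,a'_x\in\operatorname{conv}\mathcal U_x.$$
*Evaluating tests at $(x_j,(e_1,\dots,e_j))$, we have for every $\eta\in(0,1]$*
$$\mathbb E_{\mathcal C}\sup_\psi\big(\mathbb E_{\rm re}\psi-\mathbb E_{\rm id}\psi\big)\le8\eta+\frac{4K\Lambda}{\eta N_j}.$$

### 4.3 A Stable Description of What Can Be Withheld

Fix a monotone $g$. A particular choice of withheld set may change completely when one attribute is added to the item. We therefore summarize all the system's options by a single distribution.

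Let $\mathcal P(x)$ be the convex hull, over $F\in\mathcal F(x)$, of the uniform distributions on the $b$-subsets of $F$. Let $\pi_x$ be its member of maximum entropy, with $\pi_x=0$ if $\mathcal F(x)=\emptyset$. Writing $H$ for entropy in nats, define
$$\Phi(x)=g_d(x)\cdot\big(1+\min\{H(\pi_x),\,b\ln(2n)\}\big).$$

**Lemma 4.6.** *The function $\Phi$ is monotone. If $x'\subseteq x$ and $|x|\le2n$, then*
$$\sum_B\big(\pi_x(B)-\pi_{x'}(B)\big)^+\le\sqrt{\Phi(x)-\Phi(x')}.$$

Call $x$ *regular* if $n/2\le|x|\le2n$. Define the density $\theta_x(B)=\binom{|x|}{b}\pi_x(B)$ for regular $x$, and put $\theta_x=0$ otherwise. By monotonicity,
$$\theta_x(B)>0\ \Longrightarrow\ g(x\setminus B)=1.\tag{3}$$

From now on, $B=\{e_1,\dots,e_b\}$ and $S=\{e_1,\dots,e_t\}$. Since $x_b\setminus B=y$, the item $y$ is accepted whenever $\theta_{x_b}(B)>0$. The next lemma shows that the weight of $B$ at the top of the path survives to the bottom.

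**Lemma 4.7.** $\ \mathbb E_{\mathcal C}\max_g\mathbb E_{\rm re}\big(\theta_{x_t}(B)-\theta_{x_b}(B)\big)^+=O(r^{-1/4})$.

A test comparing the two ends directly is too complex for Lem. 4.5. Moving one attribute at a time loses too much in the square root of Lem. 4.6. Steps of geometrically growing length avoid both problems.

Finally, for almost every $y$ that matters, there is weight at the top to begin with. Let
$$Z=\binom tb^{-1}\sum_{B'\subseteq S,\ |B'|=b}\theta_{x_t}(B'),\qquad \tau=r^{-1/8}.$$

**Lemma 4.8.** $\ \mathbb E_{\mathcal C}\max_g\big(\tau\mu(g_d)-\mathbb E_{\rm re}\min\{Z,\tau\}\big)=O(\tau^2)$.

The truncation at $\tau$ is what rules out a concentration of mistakes on few items. Lems. 4.7 and 4.8 together give Prop. 4.4.

### 4.4 Consequences for DNF Approximators

Take $p=1/2$, so that $\mu$ is uniform. The *size* of a DNF is its number of terms.

**Corollary 4.9.** *There are an absolute constant $c$ and a monotone function of $q$ variables on which every monotone DNF of size at most $2^{q-c\sqrt q\ln^{11}q}$ has error at least $\frac12-O(1/\ln q)$. For every fixed $\zeta>0$, there is a monotone CNF of polynomial size on which every monotone DNF of size at most $2^{(1-\zeta)q}$ has error at least $\frac12-q^{-\Omega(1)}$.*

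Negated literals model a system that can also certify that attributes are absent. Lem. 4.5 alone gives a bound in this case.

**Theorem 4.10.** *For every $\zeta>0$ there is an $\varepsilon>0$ such that, for all large $q$, some monotone function of $q$ variables is $\varepsilon$-far from every DNF of size at most $2^{(1-\zeta)q}$, with negations allowed.*

## 5 Balance of Power

### 5.1 User's Perspective

For the user of Cor. 4.2(2), the error stays at $\frac12-o(1)$ for all $k\le(1-\zeta)n$. By Thm. 3.1, it falls to $o(1)$ before $k$ reaches $n$. Her entire gain comes from the last few attributes.

The cause is not a shortage of bandwidth. If she accepts every singleton and rejects the empty display, a benevolent system can give her zero error with $k=1$.

Nor is the cause the number of attributes verified. Consider *spot checks*, in the spirit of Glazer and Rubinstein (2004). The system first declares a full description, which may be false. The user reads it and then verifies $k$ declared attributes, chosen at random.

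**Proposition 5.1.** *For every monotone $Y$ and $k\le n$, spot checks achieve error at most $(1-\mu(Y))(1-k/n)+o(1)$.*

The proof is in Appx. C. At base rate $1/2$, returns are thus at least linear when the user chooses what to verify after hearing a claim. They can be nil when the system chooses after seeing her rule.

### 5.2 System's Perspective

Nair et al. give an example in which the system prefers a smaller display. Eq. (2) determines the system's payoff below the threshold, and shows that either preference can occur.

**Corollary 5.2.** *Consider the checklists of Thm. 4.1 and a user who minimizes her error. For $k\ge n-d^*/32$, the system's payoff is $\alpha\pm o(1)$. For $k\le n-2d$, it is $1-o(1)$ if $\alpha=3/4$, and $o(1)$ if $\alpha=1/4$.*

The proof is in Appx. C. When most items are worthwhile, a short display lets the system sell almost everything. When most are not, it sells almost nothing.

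## 6 Discussion

Partial attention need not give partial protection. This is so even for coverage valuations of polynomial size over independent attributes, and even if the user only wants to beat a coin flip. A general law of diminishing returns would therefore need stronger assumptions on her tastes, or a different protocol such as spot checks.

Three questions remain open. First, Cor. 4.2(1) locates the threshold up to a constant factor, and we do not know whether it has a sharp constant. Second, our checklists are random, and explicit ones would be of interest. Third, for DNFs with negations, Thm. 4.10 requires the error to shrink with $\zeta$. We have not shown that size $2^{q-o(q)}$ is necessary there at one fixed error.

## Appendix A. A Missing Proof from Section 3

**Proof of Theorem 3.1.** Discard every need $C$ with $(1-p)^{|C|}<1/(mn)$, and let $Y'$ indicate that all remaining needs are met. Then $\mu(Y'\ne Y)\le1/n$, and each remaining need has $p|C|\le\ln(mn)\le2\ln m$. Let $h=Y'$ on sets of size at most $k$. Since $f_h\le Y'$, it suffices to bound the probability that $Y'(x)=1$ and $f_h(x)=0$.

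Put $\delta=\ln n/(16\ln m)$. Let $F$ contain each element of $x$ independently with probability $\delta$. Order the remaining needs, and call $C$ *exposed* if $C\cap x\subseteq F$ and $C$ is the first need unmet by $x\setminus C$. For any $y$ disjoint from $C$,
$$\Pr[x\setminus C=y,\ C\cap x\subseteq F]=\mu(y)\Big(1+\frac{p\delta}{1-p}\Big)^{|C|}\le\mu(y)\,e^{2\delta p|C|}\le\mu(y)\,n^{1/4}.$$
Each $y$ has at most one first unmet need. So the expected number of exposed needs is at most $n^{1/4}$.

Suppose $Y'(x)=1$. Form $z$ from $x\setminus F$ by adding one element of $x\cap C$ for each exposed $C$. We claim that $Y'(z)=1$. If not, let $C$ be the first need unmet by $z$. Then $C\cap x\subseteq F$. Also $z\subseteq x\setminus C$, so $x\setminus C$ meets all earlier needs. Hence $C$ is exposed and $z$ meets it, a contradiction.

Finally, $\delta n\ge\sqrt n\ln n/16$. By the Chernoff bound, $|x\setminus F|\le(1-3\delta/4)n$ except with probability $e^{-\Omega(\ln^2n)}$. By Markov's inequality, at most $\delta n/4$ needs are exposed except with probability $O(n^{-1/4})$. When both hold, $|z|\le(1-\delta/2)n\le k$, and so $f_h(x)=1$. ∎

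## Appendix B. Missing Proofs from Section 4

We use the following standard facts.

- **Harris (1960).** Under a product measure, two increasing functions have nonnegative covariance.
- **Hoeffding (1963).** The moment generating function of a hypergeometric variable $X$ is at most that of the corresponding binomial. In particular, if $X$ has mean $\kappa$, then $\Pr[X<(1-\xi)\kappa]\le e^{-\xi^2\kappa/2}$.
- **Symmetrization and contraction** (Shalev-Shwartz and Ben-David, 2014, Lems. 26.2 and 26.9). Let $X_i$ be i.i.d., let $\sigma_i$ be independent uniform signs, and let $\varphi$ be $1$-Lipschitz. For any bounded class of functions $a$,
$$\mathbb E\sup_a\sum_i\big(\varphi(a(X_i))-\mathbb E\varphi(a(X_i))\big)\le2\,\mathbb E\sup_a\sum_i\sigma_ia(X_i).$$

**Parameter estimates.** We have $\frac13\ln m\le w\le\frac12\ln m$, so $w\le\sqrt n/r$. Also $L^8\le r\le\sqrt n$. Since $4^{-w}\le(1-p)^W\le e^{-w}\le n^{-1/3}$, we get $M\le m$ and
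$$\lambda=\ln(1/\alpha)+O(n^{-1/3})\in[\tfrac14,2].$$
Using $t\ge w/5$, $b\le6L$ and $\ln r\le b/10$,
$$\delta t\ge\frac{10^6L^2}{15\ln r}\ge\frac{512\,b^2}{\ln r}\ge5120\,b.\tag{4}$$
As $\delta\le1$ and $t\le w\le n$, this gives $t\ge2b$, $d\ge2b$ and $\delta w\ge4eb$. Moreover $bt\le\sqrt n$.

For regular $x$,
$$\binom{|x|}b\Big/\binom db\le\Big(\frac{2n}{d-b}\Big)^b\le K_0:=(4/\delta)^b.$$
We have $N_b\ge\lambda\binom Wbp^b\ge\frac14(w/b)^b\ge\frac14e^bK_0$. For $1\le j\le t$ we have $N_j/N_{j-1}\ge(w-j/2)/j\ge e$. Hence
$$K_0/N_j\le4e^{-j}\qquad(b\le j\le t).\tag{5}$$

**Proof of Lemma 4.3.** The ideal experiment is invariant under permutations of $E$. This gives the first claim, and shows that the distances in question equal the distances between the laws of the sizes.

We have $|x_j|=|y|+j$, where $|y|\sim\operatorname{Bin}(q-W,p)$ has variance at least $n/4$. A binomial law is unimodal, so shifting it by one moves it in total variation by its largest atom. That atom is $O(1/\sqrt n)$, which gives the second claim.

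Under $\mu$, the size is distributed as $|y|+U$ for an independent $U\sim\operatorname{Bin}(W,p)$. Since $\mathbb E|U-j|\le w+j\le2\sqrt n/r$, the last claim follows. ∎

**Proof of Lemma 4.5.** Fix $x$. For each need $C_i$, let $X_i$ be a uniform ordering of $C_i\cap x$ if this set has size $j$. Otherwise let $X_i$ be a dummy symbol, on which all functions are defined to be zero. The $X_i$ are i.i.d. Let $\rho_j(x)$ be the probability that $X_1$ is not the dummy. Conditioned on that event, $X_1$ is a uniform tuple. Also $\sum_x\mu(x)M\rho_j(x)=N_j$.

Given $C$, the item $x_j$ has law $\mu$ conditioned on $|x\cap C|=j$, an event of probability $N_j/M$. The tuple $(e_1,\dots,e_j)$ is a uniform ordering of $x_j\cap C$. Therefore, for every fixed test,
$$\mathbb E_{\rm re}\psi-\mathbb E_{\rm id}\psi=\frac1{N_j}\sum_x\mu(x)\;\mathbb E\Big[\sum_{i=1}^M\big(\psi(x,X_i)-\mathbb E\psi(x,X_i)\big)\,\Big|\,\mathcal C\Big].$$
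Move the supremum inside the sum over $x$ and the conditional expectation, and apply symmetrization and contraction. A linear functional on $\operatorname{conv}\mathcal U_x$ is maximized at a member of $\mathcal U_x$, and $a_x$ and $a'_x$ contribute equally. So the quantity to be bounded is at most
$$\frac4{N_j}\sum_x\mu(x)\,\mathbb E\max_{u\in\mathcal U_x}\sum_i\sigma_iu(X_i).$$

Put $\beta=\eta/K$. Since $\cosh s\le1+s^2$ for $|s|\le1$,
$$\mathbb E\,e^{\beta\sigma_iu(X_i)}\le1+\beta^2K\,\mathbb E\,u(X_i)\le\exp\big(2\beta^2K\rho_j(x)\big).$$
By Jensen's inequality, and bounding a maximum of exponentials by their sum,
$$\mathbb E\max_{u}\sum_i\sigma_iu(X_i)\le\frac{\Lambda}{\beta}+2\beta KM\rho_j(x)=\frac{K\Lambda}\eta+2\eta M\rho_j(x).$$
Summing over $x$ completes the proof. ∎

**Proof of Lemma 4.6.** If $x'\subseteq x$, monotonicity of $g$ gives $\mathcal F(x')\subseteq\mathcal F(x)$. Hence $\mathcal P(x')\subseteq\mathcal P(x)$, and $\Phi$ is monotone.

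If $g_d(x')=0$, the left side of the inequality equals $g_d(x)$, which is at most $\sqrt{\Phi(x)}$. Otherwise it equals the total variation distance $\Delta$ between $\pi_x$ and $\pi_{x'}$. The midpoint $\bar\pi=(\pi_x+\pi_{x'})/2$ lies in $\mathcal P(x)$, so $H(\bar\pi)\le H(\pi_x)$. Therefore
$$H(\pi_x)-H(\pi_{x'})\ge2H(\bar\pi)-H(\pi_x)-H(\pi_{x'})=\mathrm{KL}(\pi_x\|\bar\pi)+\mathrm{KL}(\pi_{x'}\|\bar\pi)\ge\Delta^2,$$
by Pinsker's inequality. As $|x|\le2n$, both entropies are at most $b\ln(2n)$. So their difference is $\Phi(x)-\Phi(x')$. ∎

**Proof of Lemma 4.7.** Consider one step $b\le i<j\le t$, of length $s=j-i\le i/b$. Put
$$D_{ij}=\big(\theta_{x_j}(B)-\theta_{x_i}(B)\big)^+.$$
This is zero unless $x_j$ is regular. For regular $x$,
$$\chi(x):=\binom{|x|}b\Big/\binom{|x|-s}b\le e^{4bs/n}=1+O(n^{-1/2}),$$
and in particular $1\le\chi(x)\le2$.

*The ideal step.* Condition on $(x_i,x_j)=(x',x)$ with $x$ regular. Then $B$ is a uniform $b$-subset of $x'$. If $x'$ is not regular, the conditional mean of $D_{ij}$ is at most $\chi(x)\le2$, and this case has probability $e^{-\Omega(n)}$. If $x'$ is regular, then by Lem. 4.6 the conditional mean is
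$$\sum_{B\subseteq x'}\big(\chi(x)\pi_x(B)-\pi_{x'}(B)\big)^+\le\chi(x)-1+\sqrt{\Phi(x)-\Phi(x')}.$$
The difference $\Phi(x_j)-\Phi(x_i)$ is always nonnegative. Since $0\le\Phi\le O(L^2)$, Lem. 4.3 bounds its mean by $O(L^2s/\sqrt n)$. By Jensen's inequality, for every $g$,
$$\mathbb E_{\rm id}D_{ij}=O\Big(L\sqrt{s/\sqrt n}\Big).\tag{6}$$

*The real step.* Let $T=\{e_{i+1},\dots,e_j\}$, so that $x_i=x_j\setminus T$. For non-regular $x$ let $\mathcal U_x=\{0\}$. For regular $x$ let $\mathcal U_x$ consist of the functions
$$u(\mathbf e)=\binom{|x|}b\binom db^{-1}\mathbf 1\{B\subseteq F(T)\},$$
one for each map $F(\cdot)$ that assigns to every $s$-subset of $x$ either a $d$-subset of $x$ or $\emptyset$. These functions take values in $[0,K_0]$ and have mean at most $\chi(x)\le2$. Also $\ln|\mathcal U_x|\le(2n)^{s+1}$.

The sets $F(T)$ are chosen freely for each $T$, so $\operatorname{conv}\mathcal U_x$ allows a separate convex combination for each $T$. It therefore contains $\mathbf e\mapsto\theta_x(B)$. It also contains $\mathbf e\mapsto\theta_{x\setminus T}(B)$: scale the coefficients of $\pi_{x\setminus T}$ by $1/\chi(x)$ and put the remaining weight on $\emptyset$. (If $\theta_{x\setminus T}=0$, put all the weight on $\emptyset$.)

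Thus, for every $g$, $D_{ij}$ is a test with $\varphi(u)=u^+$. Apply Lem. 4.5 with $\eta=1/n$. By Eq. (5) and $j\ge bs\ge5Ls$,
$$\mathbb E_{\mathcal C}\max_g\big(\mathbb E_{\rm re}D_{ij}-\mathbb E_{\rm id}D_{ij}\big)\le\frac8n+16n(2n)^{s+1}n^{-5s}=O(1/n).\tag{7}$$

*Summing the steps.* Let $j_0=b$ and $j_{l+1}=\min\{t,\ j_l+\lfloor j_l/b\rfloor\}$. Each step but the last multiplies the level by at least $1+1/(2b)$. So we reach $t$ in $J=O(L^2)$ steps, of total length at most $t$. Positive parts are subadditive. By Eqs. (6) and (7) and Cauchy–Schwarz, the quantity in the lemma is at most
$$O\Big(L\sqrt{Jt/\sqrt n}\Big)+O(J/n)=O(L^2/\sqrt r).$$
This is $O(r^{-1/4})$ because $r\ge L^8$. ∎

**Proof of Lemma 4.8.** In the ideal experiment, condition on $x_t=x$ with $x$ regular and $g_d(x)=1$. Then $S$ is a uniform $t$-subset of $x$. The variable $Z$ is a convex combination, with coefficients not depending on $S$, of the variables
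$$Z_F=\frac{\binom{|x|}b\binom{|S\cap F|}b}{\binom db\binom tb},\qquad F\subseteq x,\ |F|=d.$$
Each $Z_F$ lies in $[0,K_0]$ and has mean $1$.

Put $\xi=\ln r/(32b)\le1/320$, so that $e^{-4\xi b}=\tau$. The variable $|S\cap F|$ is hypergeometric with mean $\kappa=td/|x|\ge\delta t/2$. By Eq. (4), $\kappa\ge8b/\xi$. So $|S\cap F|\ge(1-\xi)\kappa$, except with probability $e^{-\xi^2\kappa/2}\le\tau$. On this event, since $b\le\xi\kappa$,
$$Z_F\ge\Big(\frac{|x|}d\cdot\frac{|S\cap F|-b}t\Big)^b\ge(1-2\xi)^b\ge\tau.$$
By concavity of $\min\{\cdot,\tau\}$, the conditional mean of $\min\{Z,\tau\}$ is at least $\tau(1-\tau)$. By Lem. 4.3, $x_t$ is regular with $g_d(x_t)=1$ with probability at least $\mu(g_d)-O(1/r)$. Hence, for every $g$,
$$\mathbb E_{\rm id}\min\{Z,\tau\}\ge\tau\mu(g_d)-O(\tau^2).$$

Now apply Lem. 4.5 at level $t$. Take $\mathcal U_x=\{Z_F\}_F\cup\{0\}$ for regular $x$, and $\mathcal U_x=\{0\}$ otherwise. Take $\varphi(u)=-\min\{u,\tau\}$, $a'_x=0$, $\Lambda=2n$ and $\eta=1/n$. By Eq. (5), passing to the real experiment costs $O(1/n)$ in expectation, uniformly over $g$. This is $O(\tau^2)$. ∎

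**Proof of Proposition 4.4.** In the real experiment, given $y$ and $S$, the set $B$ is a uniform $b$-subset of $S$. If $g(y)=0$, then $\theta_{x_b}(B)=0$ by Eq. (3). Hence
$$\mathbb E_{\rm re}\big[\mathbf 1\{g(y)=0\}Z\big]=\mathbb E_{\rm re}\big[\mathbf 1\{g(y)=0\}\theta_{x_t}(B)\big]\le\mathbb E_{\rm re}\big(\theta_{x_t}(B)-\theta_{x_b}(B)\big)^+.$$
Bounding $\min\{Z,\tau\}$ by $\tau$ when $g(y)=1$, and by $Z$ otherwise, gives
$$\mathbb E_{\rm re}\min\{Z,\tau\}\le\tau\Pr\nolimits_{\rm re}[g(y)=1]+\mathbb E_{\rm re}\big(\theta_{x_t}(B)-\theta_{x_b}(B)\big)^+.$$
By Lems. 4.7 and 4.8, $\ \tau\,\mathbb E_{\mathcal C}\max_g\big(\mu(g_d)-\Pr_{\rm re}[g(y)=1]\big)=O(\tau^2)$. Divide by $\tau$. ∎

**Proof of Theorem 4.1.** *The base rate.* By Harris's inequality, every draw of $\mathcal C$ has
$$\mu(Y)\ge\big(1-(1-p)^W\big)^M=\alpha-O(n^{-1/3}).$$
Let $\rho_0(x)$ be the probability that a uniform $W$-set misses $x$, and let $\nu$ be the ideal law of $y=x_0$. Then $M\rho_0(x)=\lambda\nu(x)/\mu(x)$. By Lem. 4.3,
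$$\mathbb E_{\mathcal C}\,\mu(Y)\le\sum_x\mu(x)e^{-M\rho_0(x)}\le e^{-\lambda}+\lambda\sum_x|\nu(x)-\mu(x)|\le\alpha+O(1/r).$$
Together these bounds give $\mathbb E_{\mathcal C}|\mu(Y)-\alpha|=O(\tau)$. The maximum in Prop. 4.4 is nonnegative, as $g=0$ shows. So we can fix a checklist for which both that maximum and $|\mu(Y)-\alpha|$ are $O(\tau)$.

*The covariance.* Summing over the needs gives
$$\mu(V)=\lambda,\qquad \mu(Vg)=\lambda\Pr\nolimits_{\rm re}[g(y)=1].\tag{8}$$
Therefore
$$\operatorname{Cov}(v,g)=\lambda\big(\mu(g)-\Pr\nolimits_{\rm re}[g(y)=1]\big)\le2\big(\mu(g)-\mu(g_d)\big)+O(\tau).$$
Both $Y$ and $v-Y=-\frac12-(V-1)^+$ are increasing. Harris's inequality gives $0\le\operatorname{Cov}(Y,g)\le\operatorname{Cov}(v,g)$, which proves Eq. (1).

*The error.* Let $g=f_h$ with $k\le n-2d$. An accepted item with $|x|\ge n-d$ has $d$ attributes outside an accepted representation, and so $g_d(x)=1$. Since $d\ge r\sqrt n$, Chebyshev's inequality gives $\mu(g\ne g_d)\le n/d^2\le r^{-2}$. Eq. (2) now follows from the identity
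$$\mu(g\ne Y)=\mu(Y)+(1-2\mu(Y))\,\mu(g)-2\operatorname{Cov}(Y,g).\tag{9}$$
∎

**Proof of Corollary 4.2.** Take $\alpha=1/2$ throughout.

In part 1, the upper bound is Thm. 3.1. For the lower bound, $r\ge n^\gamma$, so $2d\le3\cdot10^6d^*/\gamma\le n-k$. Thm. 4.1 applies.

Part 2 is part 1 with $\gamma=1/4$ and $m=n^{12\cdot10^6/\zeta}$.

In part 3, the rule $h=Y$ errs only when $|x|>k$, which has probability $o(1)$. For the lower bound, take $\ln m=\sqrt n/L^8$ in Thm. 4.1. Then $r=L^8$ and $d=O(\sqrt nL^{10})$. ∎

**Proof of Corollary 4.9.** Let $g$ be a monotone DNF with $Q$ terms. If $g(x)\ne g_d(x)$, then $x$ consists of a term and fewer than $d$ other elements. Hence
$$\mu(g\ne g_d)\le Q\,2^{-q}(eq/d)^d.$$
For the first claim, take $\ln m=\sqrt n/L^8$, so that $(eq/d)^d=2^{O(\sqrt q\ln^{11}q)}$. For the second, take $m=n^A$, so that $d=O(q/A)$, with the constant $A$ large enough that $(eq/d)^d\le2^{\zeta q/2}$. In both cases $\mu(g\ne g_d)\le1/q$ for the stated sizes. Apply Eqs. (1) and (9) with $\alpha=1/2$. ∎

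**Proof of Theorem 4.10.** Draw the checklist of Sec. 4.1 with $p=\alpha=1/2$ and $\ln m=\sqrt n/L^8$. Let $g$ be any DNF. For each accepted $x$, fix a satisfied term, and let $F(x)$ be the set of elements of $x$ that are not among its positive literals. For rejected $x$, let $F(x)=\emptyset$. Deleting elements of $F(x)$ from $x$ leaves the term satisfied. So $\{e_1,e_2,e_3\}\subseteq F(x_3)$ implies $g(y)=1$.

Apply Lem. 4.5 at level $3$, to the indicators of $\{e_1,e_2,e_3\}\subseteq F$ for $F\subseteq x$. Take $\varphi(u)=-u$, $K=1$, $\Lambda=q$ and $\eta=n^{-1/5}$. Since $N_3=\Omega(w^3)=n^{3/2-o(1)}$, the resulting bound is $o(1)$. By Markov's inequality and Lem. 4.3, with probability $1-o(1)$ over $\mathcal C$, every DNF satisfies
$$\Pr\nolimits_{\rm re}[g(y)=1]\ge\mathbb E_{x\sim\mu}\big(|F(x)|/q\big)^3-o(1).\tag{10}$$

As in the proof of Thm. 4.1, $\mu(Y)\ge0.4$ with probability $1-o(1)$. Moreover,
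$$\mathbb E_{\mathcal C}\,\mu(V^2)\le\lambda+\lambda^2\,\mathbb E\,2^{|C_1\cap C_2|}\le\lambda+\lambda^2e^{W^2/q}=O(1).$$
So we can fix a checklist that satisfies Eq. (10) and has $\mu(Y)\ge0.4$ and $\mu(V^2)=O(1)$.

Suppose $\mu(g\ne Y)\le\varepsilon\le0.1$. The product $Vg$ vanishes wherever $g=Y$, so Cauchy–Schwarz gives $\mu(Vg)=O(\sqrt\varepsilon)$. Eq. (8) holds for every $g$, monotone or not. With Eq. (10) it yields $\mathbb E(|F(x)|/q)^3=O(\sqrt\varepsilon)$ for large $q$. By Markov's inequality, for an absolute constant $c$, we have $|F(x)|\le c\varepsilon^{1/6}q$ outside a set of measure $0.1$.

Since $\mu(g)\ge0.3$, at least $0.2\cdot2^q$ inputs consist of the positive literals of some term and at most $c\varepsilon^{1/6}q$ further elements. The number of terms is therefore at least
$$0.2\cdot2^q\Big/\sum_{i\le c\varepsilon^{1/6}q}\binom qi .$$
This exceeds $2^{(1-\zeta)q}$ once $\varepsilon$ is small enough in terms of $\zeta$ and $q$ is large. ∎

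## Appendix C. Missing Proofs from Section 5

**Proof of Proposition 5.1.** The user rejects a declaration $x'$ unless $Y(x')=1$ and $|x'|\le n+n^{2/3}$. Otherwise she checks $\min\{k,|x'|\}$ uniformly chosen attributes of $x'$, and accepts if all are present.

A worthwhile item is accepted under the truthful declaration unless $|x|>n+n^{2/3}$, which has probability $o(1)$. For a worthless item, monotonicity implies that every declaration with $Y(x')=1$ contains an absent attribute. That attribute is checked with probability at least $k/(n+n^{2/3})$. ∎

**Proof of Corollary 5.2.** For $k\ge n-d^*/32$, Thm. 3.1 shows that an optimal $h$ has error $o(1)$. Hence $\mu(f_h)=\alpha\pm o(1)$.

For $k\le n-2d$, one of the two constant rules has error $\frac14+o(1)$, so an optimal rule has at most this error. By Eq. (2), its error is $\frac34-\frac12\mu(f_h)\pm o(1)$ when $\alpha=\frac34$, and $\frac14+\frac12\mu(f_h)\pm o(1)$ when $\alpha=\frac14$. This forces $\mu(f_h)=1-o(1)$ in the first case and $\mu(f_h)=o(1)$ in the second. ∎
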